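# How many random bits are needed to escape Oakes' example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk and Shafer proved that a randomizing forecaster can pass any given game-theoretic test. Oakes' example shows that a deterministic forecaster cannot even be calibrated. We determine exactly how much randomness separates these two results.

Let the forecaster have $r(n)$ fair random bits for the first $n$ rounds. He can pass any given test, almost surely on every fixed sequence of outcomes, if and only if $\sum_n2^{-r(n)}<\infty$. If the series diverges, a single sequence makes him miscalibrated in Dawid's sense for all values of his bits. For calibration in the sense of Foster and Vohra the criterion is $\sum_n2^{-r(n)}/n<\infty$, so about $\log\log n$ bits are necessary and sufficient.

When the outcomes may depend on past forecasts, the answer is governed by the shortfall $s(n)=\max_{m\le n}(m-r(m))$. All tests can be passed if and only if $\sum_n(s(n)/n)^2<\infty$. Either kind of calibration is possible if and only if $s(n)=o(n)$.

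## 1 Introduction

A forecaster who knows nothing about a binary sequence can, by randomizing, keep bounded the capital of any given gambler who bets against his forecasts. This theorem of Vovk and Shafer [19] extends the calibration results of Foster and Vohra [5], Lehrer [10] and Sandroni et al. [16]. Some randomization is necessary, by Oakes' example [15]. V'yugin [20] showed that the example survives randomization if the forecasts have bounded precision.

We allow arbitrary precision and ask how much randomness is needed. Suppose that Forecaster has $r(n)$ fair bits for the first $n$ rounds, where $r$ is nondecreasing and $r(0)=0$. Put
$$s(n)=\max_{0\le m\le n}(m-r(m)).$$
We prove that each condition in the following table is necessary and sufficient for Forecaster to reach the corresponding goal almost surely. When the condition fails, he can be made to fail with probability one.

| Goal | Outcomes fixed in advance | Outcomes depend on past forecasts |
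|---|---|---|
| Foster–Vohra calibration | $\sum 2^{-r(n)}/n<\infty$ | $s(n)=o(n)$ |
| Dawid calibration | $\sum 2^{-r(n)}<\infty$ | $s(n)=o(n)$ |
| Passing any given test | $\sum 2^{-r(n)}<\infty$ | $\sum (s(n)/n)^2<\infty$ |

Here are some examples, with $\log$ denoting the binary logarithm. On fixed sequences, Oakes' example survives $\log n+\log\log n$ random bits, whereas $\log n+2\log\log n$ bits suffice for every test. Against outcomes that react to the forecasts, $n-\sqrt n/\log n$ bits suffice for every test, whereas $n-\sqrt{n/\log n}$ bits do not.

Section 2 gives the definitions and discusses earlier work. Section 3 introduces the game and treats arbitrary tests. It also shows that, on fixed sequences, guessing all of Forecaster's bits infinitely often is the only way to defeat him. Section 4 treats calibration and ends with bounds for a finite number of rounds.

## 2 Background

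Let $\omega_t\in\{0,1\}$ be the outcomes and $p_t\in[0,1]$ the forecasts. We identify an interval $I\subseteq[0,1]$ with its indicator function. The forecasts are *Dawid calibrated* [3] if
$$\frac{\sum_{t\le n}I(p_t)(\omega_t-p_t)}{\sum_{t\le n}I(p_t)}\to0 \tag{1}$$
for every interval $I$ with rational endpoints that contains $p_t$ for infinitely many $t$. They are *Foster–Vohra calibrated* [5] if the calibration error
$$C_n=\sum_p\Big|\sum_{t\le n:\,p_t=p}(\omega_t-p)\Big|$$
is $o(n)$. The second notion ignores sets of rounds of density zero, and the first does not.

Oakes' example uses two intervals, which we take to be $I_0=[0,\frac12]$ and $I_1=(\frac12,1]$. Define the *Oakes outcome* $b_t$ to be $1$ if $p_t\in I_0$ and $0$ otherwise. Put $z_t=1$ if $\omega_t=b_t$, and $z_t=-1$ otherwise. Then
$$(2b_t-1)(\omega_t-p_t)\ge z_t/2. \tag{2}$$
Let $\Theta_n$ be the sum of the left-hand sides over $t\le n$. It is the difference of the numerators in (1) for $I_0$ and $I_1$, and $|\Theta_n|\le C_n$. So both kinds of calibration fail unless $\Theta_n=o(n)$. Against a deterministic forecaster one can take $\omega_t=b_t$ throughout, which gives $\Theta_n\ge n/2$.

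The usual calibrated forecasters draw fresh randomness in every round. Foster [4] randomizes between two neighboring forecasts, and Kakade and Foster [9] randomly round a deterministic forecast. These methods make the random perturbation small, but the number of random choices is still linear in $n$. Gupta and Ramdas [7] remove randomization by changing the game to allow interval forecasts.

Two general arguments are the closest predecessors of our results.

- For a fixed horizon $n$ and fixed outcomes, the sampling argument of Newman [13] and of Lipton and Young [11] reduces the number of bits to $\log n+O(\log(1/\epsilon))$, at a loss of $\epsilon$ in the probability of success.
- Neyman and Okada [14] and Gossner and Vieille [6] determined the asymptotic value of a repeated zero-sum game in which one player has a limited entropy rate. Our adaptive Reality uses their idea of replying to the conditional distribution of the next move.

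To our knowledge, the three series criteria in the table are new.

## 3 Game-theoretic forecasting with few random bits

We work in the framework of Shafer and Vovk [17]. Let $\alpha=\alpha_1\alpha_2\dots$ be independent fair bits. The *protocol* is as follows.

> Let $\mathcal K_0=1$.
> FOR $n=1,2,\dots$
> Skeptic chooses a stake function $S_n:[0,1]\to\mathbb R$.
> Random Number Generator shows $\alpha_1\dots\alpha_{r(n)}$ to Forecaster alone.
> Forecaster and Reality simultaneously announce $p_n\in[0,1]$ and $\omega_n\in\{0,1\}$.
> Skeptic's capital becomes $\mathcal K_n=\mathcal K_{n-1}+S_n(p_n)(\omega_n-p_n)$.
> ENDFOR

*Restriction on Skeptic:* no choice of $p_n$ and $\omega_n$ may make $\mathcal K_n$ negative.

A *test* is a strategy for Skeptic, that is, a rule giving $S_n$ as a function of past forecasts and outcomes. Forecaster *passes* it if $\sup_n\mathcal K_n<\infty$. He chooses his strategy knowing the test, and $p_n$ is a function of $\alpha_1\dots\alpha_{r(n)}$ and $\omega_1\dots\omega_{n-1}$.

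Reality knows both strategies. She is *oblivious* if she fixes $\omega=\omega_1\omega_2\dots$ in advance, and *adaptive* if $\omega_n$ may be a function of $p_1,\dots,p_{n-1}$. We call the rounds $2^k\le n<2^{k+1}$ *block $k$*.

We use three standard constructions for Skeptic [17, 19, 20].

*Betting on the Oakes outcome.* For $0\le\epsilon_n\le\frac12$, let $S_n=2\epsilon_n\mathcal K_{n-1}(I_0-I_1)$. By (2),
$$\mathcal K_n\ge(1+\epsilon_nz_n)\mathcal K_{n-1}. \tag{3}$$

*The calibration test.* List the intervals with rational endpoints as $J_1,J_2,\dots$, in order of the larger denominator of their endpoints. For each $i,l\ge1$ and each sign, Skeptic opens an account of size $2^{-i-l-1}$ and multiplies it in round $t$ by $1\pm2^{-l}J_i(p_t)(\omega_t-p_t)$. Suppose his total capital never exceeds $e^\kappa$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have for all $i,l,n$
$$\Big|\sum_{t\le n}J_i(p_t)(\omega_t-p_t)\Big|\le2^{-l}\sum_{t\le n}J_i(p_t)+2^l(\kappa+i+l+1). \tag{4}$$
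So passing this test implies Dawid calibration.

*Normalization.* Given a test, let $\mathcal K^{(i)}$ be its capital frozen on first reaching or exceeding $2^i$. The test with capital $\frac12+\sum_{i\ge1}2^{-i-1}\mathcal K^{(i)}_n$ stays positive, and its capital tends to infinity whenever $\mathcal K_n$ is unbounded. In constructing Forecaster's strategies we may therefore assume that the capital is positive, and we need only prove $\liminf_n\mathcal K_n<\infty$.

We also need two facts about convex sets. The first is the minimax step of [19]. The second is a one-sided form of the Shapley–Folkman lemma [18]. Vectors are compared coordinatewise.

**Lemma 1.** *Let the vectors $h(p)=(h(p,0),h(p,1))$ satisfy $(1-p)h(p,0)+p\,h(p,1)=a$ for all $p\in[0,1]$. For every $\delta>0$, their convex hull contains a point with both coordinates below $a+\delta$.*

*Proof.* Otherwise a linear functional separates the hull from the open quadrant $(-\infty,a+\delta)^2$. Its coefficients are nonnegative, so we may write them as $(1-q,q)$. Then $(1-q)h(p,0)+q\,h(p,1)\ge a+\delta$ for all $p$, which is false for $p=q$. △

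**Lemma 2.** *Let $H_1,\dots,H_N\subseteq\mathbb R^2$ and $x_j\in\operatorname{conv}H_j$. There are $x_j'\in\operatorname{conv}H_j$ with $\sum x'_j\le\sum x_j$ such that $x'_j\in H_j$ for all indices except possibly one. For that index, $x'_j$ is a convex combination of two points of $H_j$.*

*Proof.* Among all choices of finite convex combinations satisfying the inequality, take one with the fewest positive coefficients. It suffices to show that there are at most $N+1$ of them.

If there are more, some nonzero perturbation of these coefficients preserves the $N$ sums of coefficients and the difference between the two coordinates of $\sum x'_j$. It changes both coordinates by the same amount, and we choose its sign so that they do not increase. Moving in this direction until a coefficient vanishes contradicts minimality. △

We begin with oblivious Reality.

**Theorem 1.** *(a) If $\sum_n2^{-r(n)}<\infty$, then for every test Forecaster has a strategy that passes it almost surely on every sequence $\omega$.*

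*(b) If $\sum_n2^{-r(n)}=\infty$, then for every strategy of Forecaster there is a sequence $\omega$ such that, for every $\alpha$, Dawid calibration fails on $I_0$ or on $I_1$. In particular, the capital of the calibration test is unbounded for every $\alpha$.*

*Proof.* (a) Forecaster simulates his play for all values of the bits at once and balances these plays against one another. Along with the forecasts he defines positive weights $\lambda_n$, with $\lambda_0=1$. The weight $\lambda_n$ depends on $\alpha_1\dots\alpha_{r(n)}$ and the past outcomes. Expectations below are over $\alpha$, with the outcomes fixed.

Consider round $n$. Given the past outcomes, each string $\sigma\in\{0,1\}^{r(n)}$ determines the past forecasts, and hence $\lambda_{n-1}$, $\mathcal K_{n-1}$ and $S_n$. Let $P(\sigma)$ be the probability that $\alpha$ extends $\sigma$. Put
$$h_\sigma(p,y)=P(\sigma)\lambda_{n-1}\big(\mathcal K_{n-1}+S_n(p)(y-p)\big)\ge0.$$
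Apply Lemma 1 to each $h_\sigma$ with $\delta=2^{-n-r(n)}$, then apply Lemma 2, and discard the exceptional term, which is nonnegative. We obtain a string $\sigma_n$ and forecasts $p_\sigma$, $\sigma\ne\sigma_n$, such that
$$\sum_{\sigma\ne\sigma_n}h_\sigma(p_\sigma,y)\le E(\lambda_{n-1}\mathcal K_{n-1})+2^{-n}\qquad(y=0,1).$$

If Forecaster holds $\sigma\ne\sigma_n$, he announces $p_\sigma$ and puts $\lambda_n=\lambda_{n-1}$. If he holds $\sigma_n$, he announces $\frac12$ and takes $\lambda_n>0$ so small that $\lambda_n\mathcal K_n\le2^{-n}$ for both outcomes.

Now fix $\omega$. Then $E(\lambda_n\mathcal K_n)\le3$ for all $n$, and by Fatou's lemma $\liminf\lambda_n\mathcal K_n<\infty$ almost surely. The strings $\sigma_n$ depend on $\omega$ but not on $\alpha$. By the Borel–Cantelli lemma, almost every $\alpha$ extends only finitely many of them. For such $\alpha$ the weight $\lambda_n$ is eventually a positive constant. Hence $\liminf\mathcal K_n<\infty$ almost surely.

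(b) We construct $\omega$ in stages, starting from $\omega_1=0$. Suppose $\omega_1\dots\omega_t$ is defined. For $n>t$, call $\alpha$ *active* in round $n$ if fewer than $4t$ of its forecasts in rounds $t+1,\dots,n-1$ lie in $I_1$. Provisionally continue the sequence by the rule
$$\omega_n=\begin{cases}0&\text{if some active }\alpha\text{ gives }p_n\in I_1,\\1&\text{otherwise.}\end{cases}$$

Let $Z=\{n>t:\omega_n=0\}$. For $n\in Z$, the event that $\alpha$ is active in round $n$ and gives $p_n\in I_1$ is nonempty and depends on $r(n)$ bits. So its probability is at least $2^{-r(n)}$. No $\alpha$ belongs to more than $4t$ of these events. Therefore
$$\sum_{n\in Z}2^{-r(n)}\le4t.$$

If $|Z\cap[1,n]|>n/10$ for all large $n$, then the $i$th element of $Z$ is at most $10i$ for all large $i$. This is impossible, because $\sum_i2^{-r(10i)}=\infty$ by monotonicity. Hence there is $n\ge100t$ with $|Z\cap[1,n]|\le n/10$. We end the stage at this $n$ and discard the later outcomes.

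Take any $\alpha$. There are two cases.

- It gives at least $4t$ forecasts in $I_1$ during the stage. The first $4t$ of them all meet the outcome $0$. Just after these forecasts, the numerator in (1) for $I_1$ is at most $t/2-2t$, and the denominator lies between $4t$ and $5t$. The ratio is at most $-0.3$.
- It gives fewer. Then at most $5t\le0.05n$ of its first $n$ forecasts lie in $I_1$, and at most $0.11n$ of the first $n$ outcomes are $0$. At time $n$ the numerator for $I_0$ is at least $(0.84n-0.11n)/2$, and the denominator lies between $0.95n$ and $n$. The ratio is at least $0.3$.

One of the two cases occurs in infinitely many stages, so (1) fails for the corresponding interval. △

The proof of (a) applies to an arbitrary generator and identifies the obstruction exactly.

**Corollary 1.** *Let $\alpha$ have any known distribution $P$, let tests also see $\alpha_1\dots\alpha_{r(n)}$ in round $n$, and let Reality be oblivious. Then*
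$$\sup_{\rm test}\ \inf_{\rm Forecaster}\ \sup_\omega P\{\sup_n\mathcal K_n=\infty\}=\sup_{(\sigma_n)}P\{\alpha\text{ extends }\sigma_n\text{ for infinitely many }n\},$$
*where $\sigma_n$ ranges over $\{0,1\}^{r(n)}$.*

*Proof.* The proof of Theorem 1(a), without the Borel–Cantelli step, gives "$\le$". Conversely, fix $(\sigma_n)$. Skeptic uses (3), with $\epsilon_n=\frac12$ if $\alpha$ extends $\sigma_n$ and $\epsilon_n=0$ otherwise. Reality plays the Oakes outcome for the forecast that $\sigma_n$ would produce. Every correct guess multiplies the capital by at least $\frac32$. △

Adaptive Reality learns about the bits from the forecasts, and Forecaster then needs nearly one bit per round. The next theorem determines how far below $n$ bits he can stay.

**Theorem 2.** *(a) If $\sum_n(s(n)/n)^2<\infty$, then for every test Forecaster has a strategy that passes it almost surely against every adaptive Reality.*

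*(b) If the series diverges, there is a test, depending only on $r$, with the following property. For every strategy of Forecaster, some adaptive Reality makes $\mathcal K_n\to\infty$ almost surely.*

*Proof.* Since $s$ is nondecreasing, the series converges if and only if $\sum_ks(2^k)^22^{-k}$ does. We prove (b) first.

Reality chooses as $\omega_n$ a most probable value of $b_n$ given $b_1,\dots,b_{n-1}$. This defines an adaptive strategy by induction on $n$. Let $\beta_n=E(z_n\mid b_1,\dots,b_{n-1})\ge0$.

The observed string $b_1\dots b_n$ is a function of $r(n)$ fair bits, so its probability is at least $2^{-r(n)}$. Thus
$$2^{-r(n)}\le\prod_{t\le n}\frac{1+\beta_tz_t}2\le2^{-n}\exp\sum_{t\le n}\beta_t .$$
The partial sums of the $\beta_t$ are nondecreasing, so on every play
$$\sum_{t\le n}\beta_t\ge s(n)\ln2. \tag{5}$$

The sequence $s(2^k)2^{-k/2}$ is not square summable. Hence there are $\gamma_k\ge0$ with $\sum\gamma_k^2\le1/24$ and $\sum\gam_k s(2^k)2^{-k/2}=\infty$. Put
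$$\epsilon_t=\sum_{k:\,2^k\ge t}\gamma_k2^{-k/2}.$$
Then
$$\sum_t\epsilon_t^2=\sum_{k,l}\gamma_k\gamma_l2^{-|k-l|/2}\le6\sum_k\gamma_k^2\le\frac14,$$
while by (5)
$$\sum_t\epsilon_t\beta_t=\sum_k\gamma_k2^{-k/2}\sum_{t\le2^k}\beta_t=\infty .$$
For the test (3) with these stakes,
$$\ln\mathcal K_n\ge\sum_{t\le n}\epsilon_t\beta_t+\sum_{t\le n}\epsilon_t(z_t-\beta_t)-\sum_{t\le n}\epsilon_t^2 .$$
The middle sum is an $L^2$-bounded martingale and converges almost surely. This proves (b).

For (a), the idea is that each nearly fair coin toss lowers the expected square root of Skeptic's capital. Forecaster records this decrease as a credit and spends it on rounds in which he does not randomize.

Put
$$u_k=16\big(s(2^{k+2})+2k+2\big),\qquad L_k=\Big\lfloor\frac{2^k}{19u_k}\Big\rfloor .$$
The hypothesis gives $\sum u_k^22^{-k}<\infty$. Hence $s(n)=o(n)$, $L_k\to\infty$, and
$$\sum_{k\ge k_0}2^kL_k^{-2}<\infty \tag{6}$$
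for all large $k_0$.

*Step 1: a strategy with biased coins.* We first allow coins of any bias and start the play in round $m=2^{k_0}$. Forecaster keeps a credit $A\ge0$, initially $0$. In round $n$ of block $k$ let
$$g(p,y)=\frac{\mathcal K_{n-1}+S_n(p)(y-p)}{(1+2^{-n})\mathcal K_{n-1}}>0 .$$
By Lemma 1 and Lemma 2 with $N=1$, there are forecasts $p',p''$ and $w\in[0,1]$ such that
$$w\,g(p',y)+(1-w)\,g(p'',y)\le1\qquad(y=0,1). \tag{7}$$
Define
$$c=\min_{p\in\{p',p''\}}\max_y\ln g(p,y).$$
Forecaster adds $L_k^{-2}$ to $A$ and then compares $c$ with $A$.

- If $c\le A$, he announces a forecast attaining the minimum and resets $A$ to $0$.
- If $c>A$, he announces $p'$ with probability $w$ and $p''$ otherwise. If moreover $\frac14\le w\le\frac34$, he adds $c^2/16$ to $A$, and we call the round *costly*.

All rounds that are not costly are called *cheap*.

Fix an adaptive Reality. Forecaster's earlier choices then determine $\omega_n$, $g$, $w$ and the type of the round. Expectations within a round are conditional on these choices.

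*Step 2: the capital stays bounded.* Write $g_n=g(p_n,\omega_n)$. Whenever Forecaster randomizes, (7) gives $Eg_n\le1$, and so $E\sqrt{g_n}\le1$.

In a costly round $c>0$, and each of $p',p''$ has an outcome at which $g\ge e^c$. By (7) these two outcomes are different. Whatever $\omega_n$ is, we therefore have $g_n\ge e^c$ with probability at least $\frac14$. Hence
$$2-2E\sqrt{g_n}\ge E(\sqrt{g_n}-1)^2\ge\tfrac14(e^{c/2}-1)^2\ge c^2/16,$$
and $E\sqrt{g_n}\le e^{-c^2/32}$.

Let $A_n$ be the credit after round $n$, and let $B_n$ be the total of the additions $L_k^{-2}$ so far. We claim that
$$Y_n=e^{(A_n-B_n)/2}\prod_{t=m}^n\sqrt{g_t}$$
is a nonnegative supermartingale. The preceding estimates cover the rounds with $c>A$. In a round with $c\le A$ we have $\sqrt{g_n}\le e^{A/2}$, and the reset compensates for this factor.

So $Y_n$ is almost surely bounded. Since $A_n\ge0$, and $B_n$ is bounded by (6), the capital $\mathcal K_n=\mathcal K_{m-1}\prod_{t=m}^n(1+2^{-t})g_t$ is almost surely bounded too.

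*Step 3: block $k$ has at least $u_k$ cheap rounds.* Write $L=L_k$ and suppose that the block contains $19L$ consecutive costly rounds. Let $a_i$ be the credit compared with $c$ in the $i$th of them. There are no resets, so $a_L\ge1/L$.

In a costly round (7) gives $c\le\ln4$. Thus $a_i<c<2$ and $a_{i+1}\ge a_i+a_i^2/16$, which imply
$$\frac1{a_{i+1}}\le\frac1{a_i}-\frac1{16+a_i}\le\frac1{a_i}-\frac1{18}.$$
Then $1/a_{19L}\le L-L=0$, a contradiction. The block contains $u_k$ disjoint stretches of $19L$ rounds, and each of them has a cheap round.

Let $w_n$ be the conditional probability of the choice made in round $n$, with $w_n=1$ if $c\le A$. Let $\nu_n$ count the cheap rounds from $m$ to $n$. For a coin of bias $w$,
$$E(2w_n)^{-1/2}=\frac{\sqrt w+\sqrt{1-w}}{\sqrt2}\le1 .$$
In every cheap round this expectation is below $0.97<2^{-1/32}$. Therefore
$$M_n=2^{\nu_n/32}\prod_{t=m}^n(2w_t)^{-1/2}$$
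is a nonnegative supermartingale starting at $1$. By Ville's inequality it reaches $8$ with probability at most $\frac18$. If $M_{n-1}<8$, then
$$\prod_{t=m}^{n-1}w_t^{-1}\le64\cdot2^{\,n-m-\nu_{n-1}/16}. \tag{8}$$

*Step 4: simulating the coins.* We use the interval algorithm of Han and Hoshi [8]. Suppose the first $d\le r(m)$ bits have been discarded, and let $U=0.\alpha_{d+1}\alpha_{d+2}\dots$ in binary. Start with the interval $[0,1]$. To toss a coin, split the current interval in the ratio $w:(1-w)$ and keep the part containing $U$.

This reproduces the strategy of Step 1. Given the choices before round $n$, the number $U$ is uniform on an interval of length $\prod_{t=m}^{n-1}w_t$.

In round $n$ the available bits place $U$ in a dyadic interval of length $2^{d-r(n)}$. They decide the toss unless the splitting point is interior to this dyadic interval. Call that event an *overflow*. If $M_{n-1}<8$, then by (8) its conditional probability is at most
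$$64\cdot2^{\,d-m+s(n)-\nu_{n-1}/16}.$$
For $n$ in a block $k>k_0$, Step 3 gives $\nu_{n-1}/16\ge u_{k-1}/16\ge s(n)+2k$. Summing over all rounds, the probability that an overflow ever occurs is at most
$$\frac18+64\cdot2^{d-m}\Big(m\,2^{s(2m)}+\sum_{k>k_0}2^{-k}\Big).$$
Since $s(2m)=o(m)$, this is at most $\frac12$ when $m$ is large enough in terms of $d$.

The final strategy consists of successive attempts. Forecaster begins with $d=0$, announces $\frac12$ until a sufficiently late starting round $m$, and runs the simulation. If an overflow occurs in round $t$, he sets $d=r(t)$ and announces $\frac12$ until a sufficiently late starting round for the next attempt.

Each attempt uses bits independent of the play before it. It therefore overflows with conditional probability at most $\frac12$, and almost surely some attempt never does. That attempt coincides with the strategy of Step 1, so by Step 2 the capital is almost surely bounded. △

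## 4 Calibration with few random bits

Theorem 1 settles Dawid calibration against oblivious Reality. We now prove the remaining entries of the table.

**Theorem 3.** *(a) If $s(n)=o(n)$, then for each of the two kinds of calibration Forecaster has a strategy that achieves it almost surely against every adaptive Reality.*

*(b) Otherwise, for every strategy of Forecaster, some adaptive Reality makes both kinds fail almost surely.*

*Proof.* For (b), take Reality from the proof of Theorem 2(b). By (2), (5) and the strong law for bounded martingale differences, almost surely
$$\Theta_n\ge\tfrac12s(n)\ln2-o(n).$$
So $\Theta_n$ is not $o(n)$.

For (a), call round $n$ *idle* if $s(n)>s(n-1)$, and *working* otherwise. The function $s$ has increments at most $1$, so exactly $s(n)$ of the first $n$ rounds are idle. If the $i$th working round is round $n$, then $i=n-s(n)\le r(n)$.

On the working rounds Forecaster can therefore apply Theorem 2(a), with one bit per round, to the calibration test. His idle forecasts will be functions of his earlier working forecasts, so Reality induces an adaptive strategy on the working rounds. Hence (4) holds on these rounds, almost surely with a finite $\kappa$.

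For Dawid calibration, choose integers $\ell(n)\to\infty$ with $\ell(n)s(n)=o(n)$. Membership in $J_1,\dots,J_{\ell(n)}$ divides $[0,1]$ into at most $4\ell(n)+1$ classes. In an idle round $n$, Forecaster announces a point of a class that contains the largest number of earlier working forecasts.

Fix $i$. If $n$ is large and this point lies in $J_i$, then $J_i$ already contains at least $(n-s(n))/(4\ell(n)+1)$ working forecasts and at most $s(n)$ idle ones. So if $J_i$ is visited infinitely often, the share of idle forecasts in it tends to zero. Now (1) follows from (4).

For Foster–Vohra calibration, Forecaster computes the same forecasts but rounds them before announcing them. In block $k$ he partitions $[0,1]$ into $k+1$ equal intervals and announces the left endpoint of the interval containing his forecast.

Up to round $n$ there are $O(\log^2n)$ pairs of a block and one of its intervals. Each such interval has index $O(\log^4n)$ in the list $(J_i)$. Apply (4), with $2^l$ of order $\sqrt n$, at both ends of the part of the block played so far. The working rounds of each pair then contribute $O(\sqrt n(\kappa+\log^4n))$ before rounding. Rounding adds $O(n/\log n)$ in total, and the idle rounds add at most $s(n)$. Thus $C_n=o(n)$. △

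For oblivious Reality we round one deterministic forecast to a randomly shifted grid. This varies the method of Kakade and Foster [9] by keeping the same shift for a whole block. The deterministic forecast is a moving average, whose calibration with respect to Lipschitz selection functions was studied by Mannor, Shamma and Arslan [12].

**Lemma 3.** *Let $N\le n$ and $R=4N^{1/3}n^{2/3}$. There are $N$ deterministic forecasters with the following property. For every $\omega_1\dots\omega_n$ there are numbers $D_j\ge0$ with $\sum_jD_j\le n/2+R$ such that the $j$th forecaster has $C_t\le D_j+R$ for all $t\le n$.*

*Proof.* Put $m=\lceil(n/N)^{1/3}\rceil$ and $\eta=(mNn)^{-1/2}$. Define $q_1=\frac12$ and $q_{i+1}=q_i+\eta(\omega_i-q_i)$.

Let $f:[0,1]\to[-1,1]$ be $2mN$-Lipschitz, with antiderivative $F$. Then $F(q_{i+1})-F(q_i)$ differs from $\eta f(q_i)(\omega_i-q_i)$ by at most $mN\eta^2$. Summing gives
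$$\Big|\sum_{i\le t}f(q_i)(\omega_i-q_i)\Big|\le\frac1\eta+mN\eta n=2\sqrt{mNn}\qquad(t\le n). \tag{9}$$

For $j=0,\dots,N-1$, the grid $G_j=\{(a+j/N)/m:a\in\mathbb Z\}$ cuts $[0,1]$ into cells of length at most $1/m$. In round $i$, the $j$th forecaster announces a fixed representative of the cell containing $q_i$. Put
$$v_j(q)=\min\{1,\,2mN\operatorname{dist}(q,G_j)\},\qquad D_j=\sum_{i\le n}(1-v_j(q_i))\,|\omega_i-q_i| .$$

For this forecaster, $C_t\le n/m+\sum_{i\le t}u(q_i)(\omega_i-q_i)$ for some function $u$ with values $\pm1$ that is constant on cells. The product $uv_j$ is $2mN$-Lipschitz, because $v_j$ vanishes on the grid. By (9),
$$C_t\le n/m+2\sqrt{mNn}+D_j\le R+D_j .$$

The points of all the grids together are spaced $1/(mN)$ apart, so $\sum_j(1-v_j)\le1$. For $y\in\{0,1\}$ we have the identity
$$|y-q|=2q(1-q)+(1-2q)(y-q).$$
Applying (9) with $f(q)=1-2q$ gives $\sum_jD_j\le\sum_i|\omega_i-q_i|\le n/2+R$. △

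**Theorem 4.** *(a) If $\sum_n2^{-r(n)}/n<\infty$, then Forecaster has a strategy that is almost surely Foster–Vohra calibrated on every sequence $\omega$.*

*(b) If the series diverges, then for every strategy of Forecaster there is a sequence $\omega$ such that $\limsup C_n/n\ge\frac18$ for every $\alpha$.*

*Proof.* The series converges if and only if $\sum_k2^{-r(2^k)}$ does.

(a) Let $\rho_k=\min\{r(2^k),\lfloor k/2\rfloor\}$. In block $k$ apply Lemma 3 with $n=2^k$ and $N=2^{\rho_k}$, and follow the forecaster $j$ whose number is written by the first $\rho_k$ bits.

For fixed $\omega$, the variable $X_k=D_j/2^k$ has expectation $O(2^{-\rho_k})$. These expectations are summable, so $X_k\to0$ almost surely. Calibration error is subadditive over blocks. Hence almost surely
$$C_n\le\sum_{k\le\log n}\big(2^kX_k+4\cdot2^{5k/6}\big)=o(n).$$

(b) Starting from $0$, lay arcs of lengths $2^{-r(2^{k+1})}$, $k=0,1,\dots$, end to end around a circle of length $1$. The lengths are nonincreasing powers of two, so the $k$th arc is the dyadic interval of a string $\sigma_k$ of length $r(2^{k+1})$. The arcs go around infinitely often, and the strings in each turn form a finite complete prefix code. Thus every $\alpha$ extends infinitely many $\sigma_k$.

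Throughout block $k$, Reality plays the Oakes outcome for the forecasts produced by $\sigma_k$. If $\alpha$ extends $\sigma_k$, then by (2) the sum $\Theta_n$ grows by at least $2^{k-1}$ over this block. So $C_n\ge|\Theta_n|\ge2^{k-2}$ for $n=2^k-1$ or for $n=2^{k+1}-1$. △

We finish with a finite horizon. Let $V_n(r)$ be the minimax expected value of $C_n$ against oblivious Reality when Forecaster receives $r$ bits at the start and no others. Let $V_n$ be the minimax expected error in the usual game, where Reality is adaptive and Forecaster may use any finitely supported distribution in each round.

Dagan et al. [1] proved that $V_n=O(n^{2/3-\gamma})$ for some $\gamma>0$; see Dai and Fishelson [2] for explicit bounds. We do not determine the order of $V_n$. We show how many bits are needed to match any bound on it against oblivious Reality.

**Theorem 5.** *For all $n$ and $r$,*
$$\frac n{2^{r+1}}\le V_n(r)\le\min\Big\{\frac n{2^{r+1}}+8\cdot2^{r/3}n^{2/3},\ \ V_n+\frac{2n}{2^r}\Big\}.$$

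*Proof.* Oakes' sequence for one of the $N=2^r$ values of the bits gives the lower bound. The first upper bound follows from Lemma 3 if $N\le n$, and is trivial otherwise.

For the second, define the value $W(x)$ of a history $x$ by backward induction. Put $W=C_n$ on complete histories, and otherwise
$$W(x)=\inf_Q\max_yE_{p\sim Q}W(x,p,y),$$
where $Q$ ranges over finitely supported distributions. The empty history has value $V_n$. Changing one forecast changes $C_n$ by at most $2$, and backward induction preserves this bound. So $|W(x,p,y)-W(x,p',y)|\le2$.

Forecaster simulates $N$ plays, one for each value of his bits. Let their current histories be $x_1,\dots,x_N$. In each round he chooses distributions that are optimal up to $\delta$ and applies Lemma 2 to the sets
$$H_j=\{(W(x_j,p,0),W(x_j,p,1)):p\in[0,1]\}.$$
He replaces the one remaining mixture by a single forecast. For either outcome, $\sum_jW(x_j)$ increases by at most $N\delta+2$. The final average error is thus at most $V_n+n\delta+2n/N$, and we let $\delta\to0$. △

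**Corollary 2.** *For fixed $r$, $V_n(r)/n\to2^{-r-1}$. For $2V_n/n\le\epsilon\le\frac12$, the least number of random bits that guarantees expected calibration error at most $\epsilon n$ on every fixed sequence is $\log(1/\epsilon)+O(1)$.*

Both statements follow directly from Theorem 5. In particular, the rate $O(n^{2/3-\gamma})$ of [1] is attained on fixed sequences with $(\frac13+\gamma)\log n+O(1)$ random bits, and this number is optimal up to the additive constant.

## References

[1] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor, Breaking the $T^{2/3}$ barrier for sequential calibration, Proc. STOC, 2025.

[2] E. Dai, M. Fishelson, Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$, arXiv:2610.07623, 2026.

[3] A. P. Dawid, The well-calibrated Bayesian, J. Amer. Statist. Assoc. 77 (1982).

[4] D. P. Foster, A proof of calibration via Blackwell's approachability theorem, Games Econom. Behav. 29 (1999).

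[5] D. P. Foster, R. V. Vohra, Asymptotic calibration, Biometrika 85 (1998).

[6] O. Gossner, N. Vieille, How to play with a biased coin?, Games Econom. Behav. 41 (2002).

[7] C. Gupta, A. Ramdas, Faster online calibration without randomization: interval forecasts and the power of two choices, arXiv:2204.13087, 2022.

[8] T. S. Han, M. Hoshi, Interval algorithm for random number generation, IEEE Trans. Inform. Theory 43 (1997).

[9] S. M. Kakade, D. P. Foster, Deterministic calibration and Nash equilibrium, Proc. COLT, 2004.

[10] E. Lehrer, Any inspection is manipulable, Econometrica 69 (2001).

[11] R. J. Lipton, N. E. Young, Simple strategies for large zero-sum games with applications to complexity theory, Proc. STOC, 1994.

[12] S. Mannor, J. S. Shamma, G. Arslan, Online calibrated forecasts: memory efficiency versus universality for learning in games, Machine Learning 67 (2007).

[13] I. Newman, Private vs. common random bits in communication complexity, Inform. Process. Lett. 39 (1991).

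[14] A. Neyman, D. Okada, Repeated games with bounded entropy, Games Econom. Behav. 30 (2000).

[15] D. Oakes, Self-calibrating priors do not exist, J. Amer. Statist. Assoc. 80 (1985).

[16] A. Sandroni, R. Smorodinsky, R. V. Vohra, Calibration with many checking rules, Math. Oper. Res. 28 (2003).

[17] G. Shafer, V. Vovk, Probability and Finance: It's Only a Game!, Wiley, 2001.

[18] R. M. Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969).

[19] V. Vovk, G. Shafer, Good randomized sequential probability forecasting is always possible, J. Roy. Statist. Soc. B 67 (2005).

[20] V. V. V'yugin, A game-theoretic version of Oakes' example for randomized forecasting, arXiv:0808.3746, 2008.
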